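\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathsf{DualGap}}
\newcommand{\Reg}{\mathrm{PlayRegret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sr}{\mathsf{r}}
\allowdisplaybreaks

\begin{document}
\title{Logarithmic Regret on the Played Policies Is Computationally Hard\\ in KL-Regularized Zero-Sum Markov Games}
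\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nayak, Yang, Ya\u{g}an, Joshi and Chi gave an efficient algorithm with polylogarithmic regret for KL-regularized zero-sum linear Markov games. Their regret is charged to an estimated equilibrium, while the episodes are played with other policies. We show that this separation is computationally necessary. Under the randomized Exponential Time Hypothesis for PPAD, every polynomial-time learner that is charged for the Markov policies it plays has worst-case regret at least $\exp((\log T)^{c})$, for a constant $c>0$. The hard games have feature dimension five, uniform reference policies and one unknown bit, and their horizon and inverse regularization strength are polylogarithmic in $T$. Given the PCP theorem for PPAD, the result extends to bounds polynomial in the numbers of states and actions, unless PPAD has randomized quasi-polynomial algorithms. The obstruction is not statistical: with a general-sum equilibrium solver, regret $\mathcal O(\log^2T)$ on the played policies is attainable. With only a zero-sum solver we attain $\exp(\mathcal O(\sqrt{\log T}))$. The efficient rate thus lies strictly between polylogarithmic and polynomial.
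\end{abstract}
\noindent\textbf{Keywords:} Markov Games, KL Regularization, Logarithmic Regret, Computational Lower Bounds

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
A KL penalty toward a reference policy makes the objective of reinforcement learning strongly concave in each action distribution. Estimation errors then enter the regret quadratically. For a single agent, this yields optimistic algorithms whose regret is polylogarithmic in the number of episodes $T$ \cite{zhao}. That regret is incurred by the policies that interact with the environment.

Nayak et al.\ \cite{nayak} extended the logarithmic rate to two-player zero-sum games. For a linear Markov game with dimension $d$, horizon $H$ and regularization strength $\beta$, their algorithm $\mathsf{SOMG}$ has cumulative duality gap $\widetilde{\mathcal O}(\beta^{-1}d^3H^7\log^2T)$, and it solves only zero-sum matrix games. Its main device is best-response sampling. In round $t$ it reports an estimated equilibrium $(\mu_t,\nu_t)$, but collects data with $(\tilde\mu_t,\nu_t)$ and $(\mu_t,\tilde\nu_t)$, where $\tilde\mu_t$ and $\tilde\nu_t$ are optimistic best responses. Only the reported pair is charged.

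The distinction matters whenever the policies that explore are also the policies in deployment. It is also absent from the original definition of self-play regret \cite{baijin}. Since a best response can be far more exploitable than an equilibrium, we ask:
\begin{center}
\textit{Can an efficient learner have polylogarithmic regret on the policies that it actually plays?}
\end{center}

\subsection{Contributions}
We show that it cannot, under standard hypotheses on the hardness of approximate Nash equilibria.
\begin{itemize}
\item In Section~\ref{sec:lower} we give a reduction from general-sum equilibrium computation to learning a KL-regularized \emph{zero-sum} game. It rules out every efficient guarantee of the form $\poly(d,H,\beta^{-1})\exp((\log T)^c)$ on the played policies, for a small constant $c>0$. Under a second hypothesis, the polynomial may also depend on the numbers of states and actions.
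\item In Section~\ref{sec:upper} we give two upper bounds on the same regret. With a general-sum solver it is polylogarithmic, so the lower bound is a computational--statistical gap. With a zero-sum solver it is $\exp(\mathcal O(\sqrt{\log T}))$, so the lower bound cannot be raised to a power of $T$.
\end{itemize}
To our knowledge, this is the first computational lower bound for centralized learning in zero-sum linear Markov games. In this setting both planning and finding an approximate equilibrium from samples take polynomial time. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Pairs charged & Computation & Dependence on $T$\\
\midrule
$\mathsf{SOMG}$ \cite{nayak} & reported & zero-sum solver & $\mathcal O(\log^2T)$\\
Theorem~\ref{thm:stat} & played & general-sum solver & $\mathcal O(\log^2T)$\\
Theorem~\ref{thm:eff} & played & zero-sum solver & $\exp(\mathcal O(\sqrt{\log T}))$\\
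Theorem~\ref{thm:hard} (conditional) & played & any polynomial time & at least $\exp((\log T)^c)$\\
\bottomrule
\end{tabular}
\caption{Cumulative duality gap in KL-regularized linear Markov games with uniform reference policies.}
\label{tab}
\end{table}

\subsection{Related works}
\paragraph{KL Regularization.} Logarithmic regret for a single agent is due to Zhao et al.\ \cite{zhao}. Ji et al.\ \cite{ji} prove a nearly matching statistical lower bound for bandits. For Markov games, fast rates are known with best-response sampling \cite{nayak} and from offline data \cite{chen}. Neither result charges the policies that collect the data.

\paragraph{Self-play in Markov Games.} The closest work is by Bai and Jin \cite{baijin}, who study the unregularized version of our regret. They obtain $\widetilde{\mathcal O}(\sqrt T)$ with a general-sum Nash subroutine and $\widetilde{\mathcal O}(T^{2/3})$ in polynomial time. They note that the subroutine is PPAD-hard, which is a statement about one algorithm. Later methods avoid it by correlating the players' actions \cite{xie} or by sampling against an exploiter \cite{jly}. Our lower bound covers all algorithms that play independent Markov policies, and it concerns the logarithmic rate only. For matrix games, per-round guarantees on played policies are studied in \cite{fiegel,hait}.

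\paragraph{Computational Hardness.} Earlier hardness results for Markov games use an adversarial opponent \cite{bjy,lwj} or general-sum payoffs \cite{dgz,yab}. Kane et al.\ \cite{kane} prove a computational--statistical gap for a single agent when only the optimal value functions are linear. We start from the hardness of constant-accuracy equilibria \cite{bpr,rubinstein,openai}.

\subsection{Paper organization and Notation}
Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds. Section~\ref{sec:overview} explains the mechanisms, and Section~\ref{sec:conc} concludes. The appendix contains the proofs.

\medskip\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\|x\|_S^2=x^\top Sx$. For a function $V$ of the state, $P_hV(s,i,j)$ is its expectation at the next state. Logarithms are natural.

\section{A Computational Lower Bound}\label{sec:lower}
\subsection{Problem Setup}
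We use the model of \cite{nayak}. A game has states $\cS$, finite action sets $\cU$ and $\cV$, horizon $H$, transitions $P_h$, rewards $r_h\in[0,1]$ and an initial distribution $\rho$. The reference policies and $\beta\in(0,1]$ are known. For Markov policies $\mu$ and $\nu$,
\[
V_h^{\mu,\nu}(s)=\E\Big[\sum_{k=h}^H r_k(s_k,i_k,j_k)-\beta\,\KL(\mu_k\|\mu_{\mathrm{ref},k})(s_k)+\beta\,\KL(\nu_k\|\nu_{\mathrm{ref},k})(s_k)\ \Big|\ s_h=s\Big].
\]
Put $V_h^{\star,\nu}=\max_\mu V_h^{\mu,\nu}$, $V_h^{\mu,\star}=\min_\nu V_h^{\mu,\nu}$ and $\Gap(\mu,\nu)=V_1^{\star,\nu}(\rho)-V_1^{\mu,\star}(\rho)$.

\begin{assumption}[Linear game]\label{as:lin}
There are known features $\phi(s,i,j)\in\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\langle\phi,\omega_h\rangle$ and $P_h=\langle\phi,\psi_h\rangle$. Moreover $\|\omega_h\|\le\sqrt d$ and $\|\int V\,d\psi_h\|\le\sqrt d\,\|V\|_\infty$ for all $V$.
\end{assumption}

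\paragraph{Goal: Regret of the Played Policies.} In episode $t$ the learner chooses Markov policies $(\mu_t,\nu_t)$, possibly at random. It observes one trajectory in which the two players draw their actions independently from these policies. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\Gap(\mu_t,\nu_t).
\]
The learner may know $T$. On games with finitely many states, we call it \emph{efficient} if it outputs its policies in time polynomial in $T$, $H$, $\beta^{-1}$ and the length of the known data.

\paragraph{Hardness Hypotheses.} A bipartite polymatrix game of size $(m,N)$ has $m$ players on each side, each with $N$ actions. A player's utility is a sum of nonnegative pairwise payoffs with players on the other side, and is at most $1$. A mixed profile is an \emph{$\varepsilon$-equilibrium} if, on each side, the players' gains from their best deviations average at most $\varepsilon$. For $m=1$ this is an $\varepsilon$-Nash equilibrium of a bimatrix game.

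\begin{hypothesis}\label{hyp:1}
For some $\varepsilon>0$, no randomized polynomial-time algorithm finds an $\varepsilon$-equilibrium when $m=1$.
\end{hypothesis}
\begin{hypothesis}\label{hyp:2}
For some $\varepsilon>0$, no randomized quasi-polynomial-time algorithm finds an $\varepsilon$-equilibrium when $N=2$.
\end{hypothesis}

Rubinstein \cite[Theorem 1.2]{rubinstein} proved that the first problem needs time $N^{\log^{1-o(1)}N}$ if \textsc{End-of-Line} instances of size $n$ need time $2^{\widetilde\Omega(n)}$. This premise is the Exponential Time Hypothesis for PPAD, and its randomized form gives Hypothesis~\ref{hyp:1}.

The PCP conjecture for PPAD \cite{bpr} asserts that, for $N=2$ and some constant $\varepsilon$, it is PPAD-hard to find a profile in which all but an $\varepsilon$ fraction of the players are $\varepsilon$-best responding. A proof appears in the preprint \cite{openai}. Every $\varepsilon^2$-equilibrium is such a profile. Given that result, Hypothesis~\ref{hyp:2} holds unless PPAD has randomized quasi-polynomial algorithms.

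\subsection{Instance Development}\label{sec:inst}
Fix $\varepsilon\in(0,1]$, a polymatrix game of size $(m,N)$ and an integer $K\ge4$. We build games $\cM_\theta$ that differ in one reward. The following constants depend only on $\varepsilon$:
\[
\alpha=\frac1{\lceil24/\varepsilon\rceil},\qquad C_1=\frac{14}\alpha,\qquad \kappa=\frac{\alpha^2}{100\,C_1},\qquad q=\frac{9^{-C_1}}{24}.
\]
Let $J$ be the least integer with $(1-\kappa)^J\le1/(2K)$. For $j\in[J]$ put
\[
\gamma=\frac1{32m^2},\quad a_j=q^j,\quad \mathcal P_j=\alpha a_j\mathbb Z\cap[-\tfrac12,\tfrac12],\quad n_j=\frac{|\mathcal P_j|}{\gamma},\quad \eta=q^{J+1},\quad M=\frac K\eta .
\]
We call $a_j$ a \emph{scale} and the elements of $\mathcal P_j$ \emph{prices}.

\paragraph{Moves.} A \emph{move} is an element of $[m]\times[N]$, or the \emph{veto} $0$. Let $X$ be the set of distributions on $[m]\times[N]$ with uniform first marginal, which we identify with the mixed profiles of one side. Let $X_0$ be the convex hull of $X$ and the veto.

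Let $F_1$ and $F_2$ be $m$ times the tables of pairwise payoffs of the first and second side. Their entries lie in $[0,m]$. On $X\times X$ they give the average utilities of the two sides, which lie in $[0,1]$. For non-veto moves define
\[
A=\frac{F_1-F_2}8,\qquad G=\frac{2+F_1+F_2}8 .
\]
If either move is the veto, let $G=0$. A player who vetoes pays the other a unit fee: $A(i,0)=1$ and $A(0,j)=-1$ for $i,j\neq0$, and $A(0,0)=0$.

\paragraph{Actions.} An action is a pair $(i,c)$ of a move and an \emph{audit} $c\in[m]$. Audits enforce uniform marginals, in the manner of the usual reductions from many players to two \cite{bpr}. Let
\[
\mathrm{aud}(i,c)=\one[i\in\{c\}\times[N]]-\tfrac1m\one[i\ne0],\qquad Z\big((i,c),(j,c')\big)=\mathrm{aud}(j,c)-\mathrm{aud}(i,c').
\]
Then $|Z|\le1$, and $Z=0$ if $m=1$. All reference policies are uniform.

\paragraph{Gadgets.} The \emph{gadget} of scale $a$ and price $x$ is a state with
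\[
\text{reward }\ \tfrac12+\tfrac14Z+\gamma(aA-xG)\qquad\text{and \emph{rescue} probability }\ \gamma G .
\]
Its \emph{mirror} exchanges the roles of the players. That is, a reward matrix $\frac12+R$ becomes $\frac12-R^\top$, and $G$ becomes $G^\top$. We refer to both as gadgets.

\paragraph{Blocks.} An episode passes through blocks $M,M-1,\dots,1$ and then one terminal step. A block has $D=\sum_jn_j$ steps, called \emph{layers} and numbered $D,\dots,1$ in order of play. Layers $1,\dots,n_1$ form \emph{phase} $1$, the next $n_2$ layers form phase $2$, and so on.

A layer in phase $j$ contains a \emph{dead} state, a \emph{waiting} state, and the gadget and mirror of scale $a_j$ for each price in $\mathcal P_j$. The gadgets of a block form its \emph{tower}. The terminal step contains a dead state and a \emph{target} $z$.

Within block $b$, let $\sT_k$ be the uniform distribution on the gadgets of layer $k$, and let $\sT_0$ be the dead state just after the block. Let $\sH_0$ be the point mass at $z$. The entry distribution of block $b$, supported on its layer $D$, is
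\[
\sH_b=\eta\cdot\text{dead}+\tfrac12\cdot\sT_D+(\tfrac12-\eta)\cdot\text{waiting},
\]
and $\rho=\sH_M$. The transitions in block $b$ are as follows.
\begin{itemize}
\item A dead state leads to the next dead state.
\item A waiting state leads to the next waiting state, or to a draw from $\sH_{b-1}$ if it is in layer $1$.
\item A gadget in layer $k$ moves like the waiting state if a rescue occurs. Otherwise it leads to a draw from $\sT_{k-1}$.
\end{itemize}
Dead and waiting states have reward $\frac12$. In $\cM_\theta$ the target has reward $\frac12+\frac\theta4$, where $\theta\in\{-1,0,1\}$.

\paragraph{Decoding.} Let $\mu$ be a distribution on actions, which we also use to denote its marginal on moves. Let $\mu_0$ be its veto probability. Define $\bar\mu\in X$ by giving player $c$ the conditional law of the move on $\{c\}\times[N]$, or the uniform law if that set has no mass. The \emph{balanced version} $\hat\mu\in X_0$ vetoes with probability $\mu_0$ and otherwise follows $\bar\mu$.

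A policy pair is \emph{revealing} if $(\bar\mu,\bar\nu)$ is an $\varepsilon$-equilibrium at some gadget, with the order reversed at mirrors. This property can be checked in polynomial time.

\subsection{Theoretical Guarantees}
The first theorem is unconditional and places no limit on the learner's running time.

\begin{theorem}[Reduction]\label{thm:red}
For each $\varepsilon\in(0,1]$ there is an integer $C$ for which the following holds. The games $\cM_{\pm1}$ can be built in time polynomial in $K$ and the input length. They satisfy Assumption~\ref{as:lin} with $d=5$, and
\[
|\cU|=|\cV|=m(mN+1),\qquad H,\ |\cS|\le(mK)^C .
\]
Let $0<\beta\le(mK)^{-C}/\log|\cU|$ and $T\ge\exp(K^C)$. Suppose a learner has $\E\,\Reg(T)\le2^K/200$ in both games. Then, on a uniformly random one of them, it plays a revealing pair with probability at least $1/3$.
\end{theorem}

\begin{theorem}[Hardness]\label{thm:hard}
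Consider games with $d=5$ and uniform reference policies.
\begin{itemize}
\item Under Hypothesis~\ref{hyp:1}, there is $c>0$ such that no efficient learner guarantees
\[
\E\,\Reg(T)\le\poly\big(H,\beta^{-1},\log(|\cU||\cV|)\big)\cdot\exp\big((\log T)^c\big).
\]
\item Under Hypothesis~\ref{hyp:2}, there is $c>0$ such that no efficient learner guarantees
\[
\E\,\Reg(T)\le\poly\big(H,\beta^{-1},|\cS|,|\cU|,|\cV|\big)\cdot\exp\big((\log T)^c\big).
\]
\end{itemize}
\end{theorem}

Polylogarithmic regret is excluded in particular. So is any such bound that holds with probability $1-\delta$ and depends polylogarithmically on $1/\delta$. Indeed, each gap is at most $2H(1+\beta\log|\cU|)$, and we may take $\delta=1/T$. On the same games, the pairs reported by $\mathsf{SOMG}$ have polylogarithmic regret \cite[Theorem 3.1]{nayak}.

\paragraph{Constant Regularization.} The small value of $\beta$ is a matter of scaling. Take $\beta^{-1}$ to be an integer. At each step, replace the reward by a coin with that mean, and pay its outcome in each of $\beta^{-1}$ inserted steps where actions have no effect. The dimension stays constant and the horizon grows by a factor $1+\beta^{-1}$. With regularization strength $1$ and reference play in the inserted steps, all values are multiplied by $\beta^{-1}$. Other play in those steps only increases the gap. Hence Theorem~\ref{thm:hard} also holds at $\beta=1$, with a larger constant $d$.

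\section{Upper Bounds for the Played Policies}\label{sec:upper}
\subsection{Algorithm Development}
\begin{assumption}\label{as:ref}
Every reference probability is at least $e^{-\Lambda}$.
\end{assumption}
For uniform references, $\Lambda=\log\max\{|\cU|,|\cV|\}$. Put $B_h=(H-h+1)(1+\beta\Lambda)$ and $B=B_1$, so that $|V_h^{\mu,\nu}|\le B_h$ for every pair. Assume $T\ge2$ and put $\iota=\log(2dBT)$.

\paragraph{Bonus Function.} Let $\Sigma_h=I+\sum\phi\phi^\top$, summed over the data at step $h$. For $\chi\in\{0,1\}$, let $\hat\theta_h[\chi,V]$ be the ridge estimate, with parameter $1$, for the targets $\chi r_h+V(s_{h+1})$. Following the rounding idea of Xie et al.\ \cite{xie}, we round its coordinates to multiples of $1/(4dT)$. Let $S_h$ be $\Sigma_h^{-1}$ rounded in the same way. The bonus is
\[
b_h=\zeta\|\phi\|_{S_h},\qquad \zeta=c_0Bd\sqrt\iota,
\]
for a large absolute constant $c_0$. We write $\Pi_{[x,y]}$ for clipping to $[x,y]$.

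\paragraph{Algorithm 1 (general-sum optimism).} This is a regularized form of the algorithm of Bai and Jin \cite{baijin}. Before each episode, set $V^\pm_{H+1}=0$ and do the following for $h=H,\dots,1$.
\begin{enumerate}
\item Set $Q_h^\pm=\Pi_{[-B_{h+1},B_{h+1}+1]}\big(\phi^\top\hat\theta_h[1,V^\pm_{h+1}]\pm b_h\big)$.
\item At each state, choose $(\mu_h,\nu_h)$ so that $\mu_h$ is the regularized best response to $\nu_h$ under $Q_h^+$, and $\nu_h$ is the regularized best response to $\mu_h$ under $Q_h^-$. Such a pair exists by Brouwer's theorem, and a fixed rule selects one.
\item Set $V_h^\pm=\mu_h^\top Q_h^\pm\nu_h-\beta\KL(\mu_h\|\mu_{\mathrm{ref},h})+\beta\KL(\nu_h\|\nu_{\mathrm{ref},h})$.
\end{enumerate}
Then play $(\mu,\nu)$.

\paragraph{Algorithm 2 (threshold exploration).} This algorithm combines the explore-or-exploit switch of \cite{ks} with the uncertainty function of reward-free exploration \cite{wang}. Put
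\[
\Gamma=\frac{2BH^2}\beta,\qquad k_\star=\Big\lceil\sqrt{\log T/\log\Gamma}\Big\rceil,\qquad n_\star=\lceil T^{1/k_\star}\rceil,\qquad \tau_k=\frac{\Gamma^{k-k_\star}}H .
\]
The algorithm runs in epochs. Within an epoch, all estimates and the matrices $\Sigma_h$ are frozen.
\begin{enumerate}
\item Starting from $\hat V_{H+1}=0$, set $\hat Q_h=\Pi_{[0,H-h+1]}(\phi^\top\hat\theta_h[1,\hat V_{h+1}])$. Let $\hat V_h(s)$ be the value of the regularized zero-sum game $\hat Q_h(s,\cdot,\cdot)$.
\item Starting from $U_{H+1}=0$, set $W_h=\Pi_{[0,1]}(\phi^\top\hat\theta_h[0,U_{h+1}]+2b_h)$ and $U_h(s)=\max_{i,j}W_h(s,i,j)$.
\item Let $\mathcal Z_h^\tau=\{s:U_h(s)\ge(H-h+1)\tau\}$. On $\mathcal Z^\tau_h$, the pair $\pi^\tau$ plays a pure action pair maximizing $W_h$. Elsewhere it plays the regularized equilibrium of $\hat Q_h$.
\item For $k=0,\dots,k_\star$, play $\pi^{\tau_k}$ for $n_\star^k$ episodes. End the epoch after the first episode at which the sum of $\|\phi\|^2_{\Sigma_h^{-1}}$ over all steps of the epoch reaches $1$.
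\end{enumerate}
Since $n_\star^{k_\star}\ge T$, the schedule in step 4 never runs out.

\subsection{Theoretical Guarantees}
\begin{theorem}\label{thm:stat}
Under Assumptions~\ref{as:lin} and~\ref{as:ref}, Algorithm 1 has
\[
\E\,\Reg(T)=\mathcal O\big(\beta^{-1}d^3H^4(1+\beta\Lambda)^2\iota^2\big).
\]
\end{theorem}
\begin{theorem}\label{thm:eff}
Under Assumptions~\ref{as:lin} and~\ref{as:ref}, Algorithm 2 has
\[
\E\,\Reg(T)\le\poly(d,H,\Lambda,\beta^{-1},\log T)\cdot\exp\big(3\sqrt{\log T\,\log\Gamma}\big).
\]
\end{theorem}
Algorithm 2 needs polynomially many arithmetic operations and solutions of regularized zero-sum matrix games. As in \cite{nayak}, we treat these convex problems as solved exactly. In a turn-based game, step 2 of Algorithm 1 is a single Gibbs update, so Algorithm 1 is efficient there. The lower bound therefore depends on simultaneous moves.

\section{Proof Overview and Mechanisms}\label{sec:overview}
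\subsection{Lower Bound}
\paragraph{The price of one bit.} The learner discovers $\theta$ only by visiting $z$. For a policy pair, let $p$ be the probability of this visit, and define its \emph{spread}
\[
L=V_1^{\star,\nu}(\rho;\theta=1)-V_1^{\mu,\star}(\rho;\theta=-1).
\]
The pair's gaps in the two games sum to at least $L-p/2$. The regret paid before the first visit is thus governed by the ratio $L/p$.

Now consider the general-sum game in which each player believes that $z$ favors them. The spread equals $p/2$ plus the players' accumulated stage regrets in that game. An exact equilibrium has $L/p=1/2$. We show that every non-revealing pair has $L/p\ge2^K/12$.

\paragraph{Amplification.} A hard game embedded in one step costs only a constant factor, and only while the continuation spread has a particular size. The learner could pay this factor once and move the spread to another size. We therefore make changing the spread expensive.

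Read the game backward from $z$. Dying in a tower reduces both $p$ and $L$. For a non-revealing pair with $L\in[\frac1{12},\frac12]$, we show that the relative reduction of $L$ is $K$ times smaller than that of $p$. Halving $L$ within this range then costs a factor $2^K$ in $p$. Keeping $L$ large costs as much, because $p$ decays by a factor $1-\eta$ in every block.

\paragraph{Inside a tower.} Let $e$ be the probability of dying in the remaining layers. Let $\ell^+$ and $\ell^-$ be what a rescue is worth to the two best responders, and put $\ell=\ell^++\ell^-$. The gadget of scale $a$ and price $x$ is the hard game when $\ell^+-x\approx a\approx\ell^-+x$. The learner controls how $\ell$ is split between the players, so chance offers every price. At a price that is clearly bad for one player, that player prefers to veto, and the gadget has little effect.

During a phase, $\ell$ must drift down through $2a$ unless the pair incurs stage regret. Near $2a$, the pair either reveals an equilibrium or incurs stage regret. In either case a non-revealing pair loses a constant factor in $\ell/e$. After $\mathcal O(\log K)$ phases the loss is a factor $K$, and the tower has $\poly(m,K)$ layers.

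\subsection{Upper Bounds}
Both proofs bound exploitability by an exponential moment of the Bellman errors along the played trajectory. For Algorithm 1 this gives the squared bonuses directly.

For Algorithm 2, exploring where $U_h\gtrsim\tau$ attracts a best responder only from states with $U_h\gtrsim\tau/\Gamma$. Elsewhere its incentive is smaller than $\beta$. The algorithm raises the threshold in stages, and the cost of each stage is charged to the information gathered in the previous one. The total overhead is $T^{1/k_\star}\Gamma^{2k_\star}$.

\section{Conclusion}\label{sec:conc}
Under either hypothesis, a learner that plays independent Markov policies cannot combine polynomial time, polylogarithmic regret, and being charged for its own play. Any two of the three are attainable. The separation between sampled and reported policies in \cite{nayak} is therefore more than a convenience of the analysis.

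Our exponent $c$ is a small constant, while Theorem~\ref{thm:eff} has exponent $1/2$, and we do not know the true value. The lower bound does not cover correlated actions or history-dependent policies. We also leave open whether the dependence on $\Lambda$ in the upper bounds can be removed.

\appendix
\section*{Appendix}
\section{Useful Lemmas}
These lemmas are used only for the upper bounds.

\begin{lemma}[{\cite[Theorem 2 and Lemma 11]{aps}}]\label{lem:aps}
Let $\phi_t$ be predictable with $\|\phi_t\|\le1$, and let $\Sigma_t=I+\sum_{k<t}\phi_k\phi_k^\top$. Then $\sum_{t\le T}\|\phi_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$. Suppose also that the responses are $\phi_t^\top\theta$ plus conditionally $B$-subgaussian noise. Then with probability $1-\delta$, the ridge estimates $\theta_t$ satisfy, for all $t\le T$,
\[
\|\theta_t-\theta\|_{\Sigma_t}\le B\sqrt{d\log(1+T)+2\log(1/\delta)}+\|\theta\| .
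\]
\end{lemma}

\begin{lemma}[Regression]\label{lem:regr}
We have $\frac12\Sigma_h^{-1}\preceq S_h\preceq2\Sigma_h^{-1}$. For either algorithm, with probability at least $1-1/T$, every estimate it computes satisfies
\[
|\phi^\top\hat\theta_h[\chi,V]-\chi r_h-P_hV|\le b_h\qquad\text{at all }(s,i,j).
\]
\end{lemma}
\begin{proof}
Rounding changes $\Sigma_h^{-1}$ by at most $1/(4T)$ in operator norm, and $\Sigma_h^{-1}\succeq I/(2T)$. This gives the first claim. It also shows that rounding a ridge estimate changes a prediction by at most $\|\phi\|_{\Sigma_h^{-1}}$.

Every target function $V$ is bounded by $B$. For $\hat V_h$, this holds because either player may use the reference policy, so $\hat V_h\in[0,H-h+1]$. Each $V$ is determined by $S_{h+1}$ and at most two rounded vectors of norm $\mathcal O(BT)$. It therefore lies in a fixed family of size $\exp(\mathcal O(d^2\iota))$. Apply Lemma~\ref{lem:aps} with $\theta=\chi\omega_h+\int V\,d\psi_h$, whose norm is at most $2B\sqrt d$. A union bound over the family, $h$ and $\chi$, followed by Cauchy--Schwarz, finishes the proof.
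\end{proof}

\begin{lemma}[Best-response recursion]\label{lem:exp}
Let $Q_h$ and $V_h$ be arbitrary functions with $V_{H+1}=0$. Put $\mathcal E_h=Q_h-r_h-P_hV_{h+1}$ and $\mathcal D_h=V_h^{\star,\nu}-V_h$. Suppose that at state $s$, $\mu_h$ is the regularized best response to $\nu_h$ under $Q_h$, and $V_h(s)$ is the resulting regularized payoff. Then
\[
e^{\mathcal D_h(s)/\beta}=\E_{i\sim\mu_h}\exp\big(\beta^{-1}\E_{j\sim\nu_h}[P_h\mathcal D_{h+1}-\mathcal E_h](s,i,j)\big).
\]
The same holds for the min player, with $\mathcal D_h=V_h-V_h^{\mu,\star}$ and the sign of $\mathcal E_h$ reversed.
\end{lemma}
\begin{proof}
Apart from the common term $\beta\KL(\nu_h\|\nu_{\mathrm{ref},h})$, both $V_h^{\star,\nu}(s)$ and $V_h(s)$ have the form $\beta\log\E_{i\sim\mu_{\mathrm{ref},h}}\exp(\E_{j\sim\nu_h}Q/\beta)$. The two matrices are $Q=Q_h+P_h\mathcal D_{h+1}-\mathcal E_h$ and $Q=Q_h$. Subtract, and use $\mu_h\propto\mu_{\mathrm{ref},h}\exp(\E_{j\sim\nu_h}Q_h/\beta)$.
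\end{proof}

\section{Lower Bound Proofs}
\paragraph{Notation and Convention.} Since $J=\mathcal O(\log K)$, the numbers $a_J^{-1}$, $\eta^{-1}$ and $M$ are at most $K^{\mathcal O(1)}$, and $D\le m^2K^{\mathcal O(1)}$. We choose $C$ large enough that the size bounds of Theorem~\ref{thm:red} hold, $\exp(K^C)\ge3^M$, and the condition on $\beta$ implies
\begin{equation}\label{eq:beta}
2n_j\beta\log|\cU|\le\alpha a_j\qquad\text{for all }j\in[J].
\end{equation}
Since $q\le\alpha/672$, we also have $n_j\ge32C_1/\alpha$.

Fix a non-revealing Markov pair $(\mu,\nu)$. For a state $s$ at step $h$, let $p(s)$ be the probability of reaching $z$ from $s$, and put
\[
u^+(s)=V_h^{\star,\nu}(s;\theta=1)-\tfrac{H-h+1}2,\qquad u^-(s)=\tfrac{H-h+1}2-V_h^{\mu,\star}(s;\theta=-1).
\]
Extend these functions linearly to distributions. Let $L_b=u^+(\sH_b)+u^-(\sH_b)$ and $p_b=p(\sH_b)$.

Outside gadgets, actions affect only the KL terms. Replacing both policies there by the references leaves $p$ unchanged and cannot increase $u^\pm$. Our aim is a lower bound on $L_M/p_M$, so we assume that this replacement has been made. Then $L_0=\frac12$ and $p_0=1$. Dead states have $u^\pm=0$, and the waiting states of block $b$ have values $u^\pm(\sH_{b-1})$.

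Within block $b$, let $e_k$ be the probability that no rescue occurs in the block when starting from $\sT_k$. Put
\[
\ell_k^\pm=u^\pm(\sH_{b-1})-u^\pm(\sT_k),\qquad \ell_k=\ell_k^++\ell_k^- .
\]
Thus $e_0=1$ and $\ell_0=L_{b-1}$.

Consider a gadget $s$ in layer $k$, with reward matrix $\frac12+R$ and rescue matrix $G'$. Write $g(s)=\mu^\top G'\nu$, and let $\KL(\cdot)$ denote divergence from the uniform law. The Bellman equations give
\begin{align*}
u^+(s)&=u^+(\sT_{k-1})+\max_{\mu'}\big\{\mu'^\top(R+\ell^+_{k-1}G')\nu-\beta\KL(\mu')\big\}+\beta\KL(\nu),\\
u^-(s)&=u^-(\sT_{k-1})+\max_{\nu'}\big\{\mu^\top(-R+\ell^-_{k-1}G')\nu'-\beta\KL(\nu')\big\}+\beta\KL(\mu).
\end{align*}
Define the \emph{stage regret} $\Delta(s)$ by
\[
u^+(s)+u^-(s)=u^+(\sT_{k-1})+u^-(\sT_{k-1})+\ell_{k-1}g(s)+\Delta(s).
\]
Taking $\mu'=\mu$ and $\nu'=\nu$ shows that $\Delta(s)\ge0$. Let $g_k$ and $\Delta_k$ be the averages of $g$ and $\Delta$ under $\sT_k$. Then $g_k\le\frac12$, and
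\begin{align}
e_k&=(1-g_k)e_{k-1},& \ell_k&=(1-g_k)\ell_{k-1}-\Delta_k,\label{eq:layer}\\
p_b&=(1-\eta-e_D/2)\,p_{b-1},& L_b&=(1-\eta)L_{b-1}-\ell_D/2.\label{eq:block}
\end{align}
By \eqref{eq:layer}, the ratio $\ell_k/e_k$ is nonincreasing in $k$. In particular $\ell_D\le L_{b-1}e_D$, so
\begin{equation}\label{eq:mono}
\frac{L_b}{L_{b-1}}\ge\frac{p_b}{p_{b-1}}\ge\frac13 .
\end{equation}
Equations \eqref{eq:layer}--\eqref{eq:mono} hold for revealing pairs as well.

\subsection{Supporting Lemmas}
For $\xi\in\mathbb R^2$, consider the game with payoff matrices $A+\xi_1G$ and $-A+\xi_2G$, in which both players maximize over $X_0$. Let $\reg_\xi$ be the sum of the two players' gains from their best deviations.

\begin{lemma}[One price]\label{lem:price}
Let $(\hat\mu,\hat\nu)\in X_0\times X_0$ be the balanced strategies at a gadget, and let $\hat g=\hat\mu^\top G\hat\nu\in[0,\frac12]$. The following hold at this pair.
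\begin{enumerate}
\item[(a)] If $|\xi_1-1|\le\alpha$ and $|\xi_2-1|\le\alpha$, then $\reg_\xi\ge2\alpha$.
\item[(b)] If $\xi_1,\xi_2\ge0$, then $\hat g+\reg_\xi\ge\frac14$.
\item[(c)] If one coordinate of $\xi$ is at most $-13$ and the other is nonnegative, then $\hat g\le\reg_\xi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One layer]\label{lem:layer}
Suppose $L_{b-1}\le\frac12$. Let layer $k$ lie in a phase of scale $a$ and length $n$. Put $w=\ell_{k-1}/a$, $\sg=ng_k$ and $\sr=n\Delta_k/a$.
\begin{enumerate}
\item[(a)] If $|w-2|\le\alpha$, then $\sr\ge\alpha$.
\item[(b)] If $w\ge1$, then $\sg+\sr\ge2w$.
\item[(c)] If $w\ge-1$, then $\sg\le\sr+C_1\max\{w,1\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One phase]\label{lem:phase}
Suppose $L_{b-1}\le\frac12$. Let \eqref{eq:layer} take $(\ell,e)$ to $(\ell',e')$ over a phase of scale $a$.
\begin{enumerate}
\item[(a)] If $\ell\ge3a$, then $\ell'/e'\le(1-\kappa)\,\ell/e$.
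\item[(b)] If $y>0$, $\ell\le ye$ and $2ye-\ell\ge a$, then $2ye'-\ell'\ge12qa$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One tower]\label{lem:tower}
If $L_{b-1}\in[\frac1{12},\frac12]$, then $\ell_D\le L_{b-1}e_D/K-6\eta$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:red}: Reduction}
\textbf{Step 1: Linearity.} At each step, every transition is a mixture of three fixed laws: the successor law of the dead state, that of the waiting state, and $\sT_{k-1}$. Call them $\mathsf D_1,\mathsf D_2,\mathsf D_3$. At the terminal step they are arbitrary. Let $\mathbf w(s,i,j)$ be the vector of mixture weights, and let $r^0$ be the reward in $\cM_0$. Set
\[
\phi=\big(\tfrac12r^0,\ \tfrac14\one[s=z],\ \tfrac45\mathbf w\big),\qquad \omega_h=(2,\theta,0,0,0),\qquad \psi_h=\tfrac54(0,0,\mathsf D_1,\mathsf D_2,\mathsf D_3).
\]
These satisfy Assumption~\ref{as:lin} with $d=5$, and $\phi$ does not depend on $\theta$. The entries satisfy $|A|\le m$ and $0\le G\le m/2$, so all rewards and rescue probabilities lie in $[0,1]$.

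\medskip\noindent\textbf{Step 2: Every non-revealing pair has $L_M\ge2^Kp_M/12$.} Suppose $L_{b-1}\in[\frac1{12},\frac12]$. Lemma~\ref{lem:tower} and \eqref{eq:block} give $L_b\ge L_{b-1}(1-e_D/(2K))$. By Bernoulli's inequality,
\begin{equation}\label{eq:power}
(L_b/L_{b-1})^K\ge1-e_D/2\ge p_b/p_{b-1}.
\end{equation}
If $L_b\ge\frac1{12}$ for all $b$, the claim follows from $p_M\le(1-\eta)^M\le2^{-K}$.

Otherwise, let $b$ be the first index with $L_b<\frac1{12}$. Let $b_0<b$ be the last earlier index with $L_{b_0}\ge\frac16$. By \eqref{eq:mono}, $L_{b_0}\le3L_{b_0+1}<\frac12$. Hence \eqref{eq:power} applies to blocks $b_0+1,\dots,b$, and
\[
p_b/p_{b_0}\le(L_b/L_{b_0})^K\le2^{1-K}L_b/L_{b_0}.
\]
By \eqref{eq:mono}, the ratio $L/p$ starts at $\frac12$ and never decreases from block to block. So $L_M/p_M\ge2^{K-2}$, which proves the claim.

\medskip\noindent\textbf{Step 3: From spread to gap.} The two games differ only at $z$. Therefore
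\[
V_1^{\star,\nu}(\rho;-1)-V_1^{\mu,\star}(\rho;1)\ge V_1^{\mu,\nu}(\rho;-1)-V_1^{\mu,\nu}(\rho;1)=-p_M/2 .
\]
The two duality gaps thus sum to at least $L_M-p_M/2$. For a non-revealing pair and $K\ge4$, their average is at least $2^Kp_M/48$.

\medskip\noindent\textbf{Step 4: Finishing up.} Draw $\theta$ uniformly from $\{\pm1\}$. Let $\tau$ be the first episode that visits $z$, and let $\sigma$ be the first episode with a revealing pair. Let $p^{(t)}$ be the visit probability of the pair played in episode $t$.

On the event $\{t\le\tau\}$, the history and the pair chosen for episode $t$ have the same law in both games. Gaps are nonnegative, so Step 3 gives
\[
\frac{2^K}{200}\ge\E\,\Reg(T)\ge\frac{2^K}{48}\sum_{t\le T}\E\big[\one[t\le\tau,\,t<\sigma]\,p^{(t)}\big]=\frac{2^K}{48}\,\mathbb P(\tau\le T,\ \tau<\sigma).
\]
By \eqref{eq:mono}, every pair has $p^{(t)}\ge3^{-M}\ge1/T$. Hence $\mathbb P(\tau\le T)\ge1-\exp(-1)$, and
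\[
\mathbb P(\sigma\le T)\ge1-\exp(-1)-\tfrac{48}{200}>\tfrac13 .\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:hard}: Hardness}
Take $\varepsilon$ from the hypothesis and $C$ from Theorem~\ref{thm:red}. Set $c=1/(2C)$, $T=3^{K^C}$ and $\beta^{-1}=(mK)^C\lceil\log_2|\cU|\rceil$. Then $(\log T)^c\le2\sqrt K$.

Under Hypothesis~\ref{hyp:1}, we have $m=1$ and choose $K=\lfloor(\log N)^{1/C}\rfloor$. Then $T\le N^2$, and $H$, $\beta^{-1}$ and $\log|\cU|$ are all $K^{\mathcal O(1)}$.

Under Hypothesis~\ref{hyp:2}, we have $N=2$ and choose $K=\lceil\log^2m\rceil$. Then $T$ is quasi-polynomial in $m$, and $H$, $\beta^{-1}$, $|\cS|$ and $|\cU|$ are all $m^{\mathcal O(1)}=\exp(\mathcal O(\sqrt K))$.

In both cases the claimed guarantee is $\exp(\mathcal O(\sqrt K))$, which is below $2^K/200$ for large inputs. Simulate the learner on a random one of $\cM_{\pm1}$, and decode every gadget in every episode. By Theorem~\ref{thm:red}, this finds an $\varepsilon$-equilibrium with probability at least $1/3$. The answer can be verified, so repetition raises the success probability. The time is polynomial in the first case and quasi-polynomial in the second, contrary to the hypothesis. \qed

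\subsection{Proofs of Supporting Lemmas}
\subsubsection{Proof of Lemma \ref{lem:price}}
On $X\times X$, the bilinear form of $A$ lies in $[-\frac18,\frac18]$ and that of $G$ lies in $[\frac14,\frac12]$. If $\xi_1\ge0$, every strategy in $X$ therefore earns at least $\frac78$ more than the veto, against any strategy in $X_0$. The same holds for the second player. Thus
\begin{equation}\label{eq:veto}
\text{a player whose coordinate of $\xi$ is nonnegative can gain at least half of their veto probability.}
\end{equation}

(a) Suppose $\reg_\xi<2\alpha$. Replacing $\xi$ by $(1,1)$ changes each player's gain by at most $\alpha/2$, so $\reg_{(1,1)}<3\alpha$. By \eqref{eq:veto}, $\mu_0+\nu_0\le6\alpha\le\frac14$, and hence $(1-\mu_0)(1-\nu_0)\ge\frac12$.

Keep the veto probability and replace $\bar\mu$ by any $\mu'\in X$. On non-veto moves $A+G=(1+F_1)/4$, so this deviation gains
\[
\tfrac14(1-\mu_0)(1-\nu_0)(\mu'-\bar\mu)^\top F_1\bar\nu .
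\]
It follows that $(\mu'-\bar\mu)^\top F_1\bar\nu\le24\alpha\le\varepsilon$. The same holds for $F_2$. So $(\bar\mu,\bar\nu)$ is an $\varepsilon$-equilibrium, which is impossible for a non-revealing pair.

(b) By \eqref{eq:veto}, $\hat g\ge\frac14(1-\mu_0-\nu_0)\ge\frac14-\frac12\reg_\xi$.

(c) By symmetry, assume $\xi_1\le-13$ and $\xi_2\ge0$. If $\nu_0\ge\frac12$, then \eqref{eq:veto} gives $\reg_\xi\ge\frac14\ge\hat g$. Otherwise, the veto earns the first player more than $\bar\mu$ does, by at least
\[
(1-\nu_0)\big(\tfrac{13}4-\tfrac18-1\big)-\nu_0\ge\tfrac12 .
\]
Hence $\reg_\xi\ge\frac12(1-\mu_0)\ge\hat g$. \qed

\subsubsection{Proof of Lemma \ref{lem:layer}}
We drop the index $k-1$ from $\ell^\pm$. All three parts assume $w\ge-1$.

\medskip\noindent\textbf{Step 1: The range of $\ell^\pm$.} Subtract $\frac12$ from every reward of $\cM_0$. By backward induction, its equilibrium value is zero at dead states, at waiting states, and at each $\sT_k$ and $\sH_b$. Indeed, when all successors have value zero, a gadget and its mirror have payoff matrices $R$ and $-R^\top$, whose regularized values are opposite.

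Values are nondecreasing in $\theta$, and a best response secures at least the equilibrium value. Hence $u^\pm\ge0$ at each $\sT_k$ and $\sH_b$. It follows that $\ell^\pm\le L_{b-1}\le\frac12$. Since $w\ge-1$, also $\ell^\pm\ge-\frac12-a$.

\medskip\noindent\textbf{Step 2: Reduction to balanced strategies.} Consider the gadget of price $x$, and put
\[
\xi_1=(\ell^+-x)/a,\qquad \xi_2=(\ell^-+x)/a,\qquad\text{so that}\quad\xi_1+\xi_2=w .
\]
The matrices in its Bellman equations are $\frac14Z+\gamma E_1$ and $-\frac14Z+\gamma E_2$, where $E_1=a(A+\xi_1G)$ and $E_2=a(-A+\xi_2G)$. By Step 1, the entries of $E_1$, $E_2$ and $E_1+E_2=\ell G$ are at most $m$ in absolute value.

Let $\imb(\nu)=\max_c\E_{j\sim\nu}\,\mathrm{aud}(j,c)\ge0$. Then $\|\nu-\hat\nu\|_1\le2m\,\imb(\nu)$ as distributions on moves. Put $\imb=\imb(\mu)+\imb(\nu)$. A deviating player may use the best audit together with a move drawn from $X_0$. Such a move loses nothing to the opponent's audit in expectation. Each KL term lies in $[0,\log|\cU|]$, so
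\begin{align*}
\Delta(s)+2\beta\log|\cU|&\ge\tfrac14\imb+\gamma\Big(\max_{\mu'\in X_0}\mu'^\top E_1\nu+\max_{\nu'\in X_0}\mu^\top E_2\nu'-\mu^\top(E_1+E_2)\nu\Big)\\
&\ge\tfrac14\imb+\gamma a\,\reg_\xi(\hat\mu,\hat\nu)-4\gamma m^2\,\imb\\
&=\tfrac18\imb+\gamma a\,\reg_\xi(\hat\mu,\hat\nu).
\end{align*}
Moreover $|g(s)-\gamma\hat g|\le\gamma m^2\,\imb\le\frac18\imb$. Define $\sg_x=g(s)/\gamma$ and $\sr_x=(\Delta(s)+2\beta\log|\cU|)/(\gamma a)$. Since $a\le1$, we obtain
\begin{equation}\label{eq:transfer}
\sr_x\ge\reg_\xi(\hat\mu,\hat\nu)+|\sg_x-\hat g| .
\end{equation}

\noindent\textbf{Step 3: Summing over prices.} Mirrors obey the same estimates with $\ell^+$ and $\ell^-$ exchanged. Averaged over the two orientations, $\sum_x\sg_x$ equals $\sg$. By \eqref{eq:beta}, the same average of $\sum_x\sr_x$ is at most $\sr+\alpha$. It therefore suffices to bound these sums for one orientation.

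As $x$ varies, $\xi_1$ runs through a progression with step $\alpha$. The condition $\xi_1\in[0,w]$ means $x\in[-\ell^-,\ell^+]$. This interval lies in $[-\frac12,\frac12]$, so all of its grid points are available prices.

(a) Some price has $|\xi_1-w/2|\le\alpha/2$. Both coordinates of $\xi$ are then within $\alpha$ of $1$. Lemma~\ref{lem:price}(a) and \eqref{eq:transfer} give $\sr+\alpha\ge2\alpha$.

(b) At least $w/\alpha-1$ prices have $\xi_1,\xi_2\ge0$. Each has $\sg_x+\sr_x\ge\frac14$, by Lemma~\ref{lem:price}(b) and \eqref{eq:transfer}. Since $\alpha\le\frac1{24}$, we get $\sg+\sr\ge6w-\frac14-\alpha\ge2w$.

(c) If $\xi_1\le-13$ or $\xi_2\le-13$, the other coordinate is nonnegative. Lemma~\ref{lem:price}(c) and \eqref{eq:transfer} then give $\sg_x\le\sr_x$. At most $(w+26)/\alpha+1$ prices remain, and each has $\sg_x\le\frac12+\sr_x$. Hence
\[
\sg\le\sr+\alpha+\frac{w+26}{2\alpha}+\frac12\le\sr+C_1\max\{w,1\}.\tag*{\qed}
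\]

\subsubsection{Proof of Lemma \ref{lem:phase}}
Renumber the values within the phase by $k=0,\dots,n$, and put $w_k=\ell_k/a$. Then \eqref{eq:layer} reads
\[
e_{k+1}=(1-\sg_k/n)\,e_k,\qquad w_{k+1}=(1-\sg_k/n)\,w_k-\sr_k/n ,
\]
where $\sg_k/n\le\frac12$ and $(w_k,\sg_k,\sr_k)$ obeys Lemma~\ref{lem:layer}.

\medskip
(a) Suppose the claim fails. The ratio $w_k/e_k$ is nonincreasing and ends positive, so every $w_k$ is positive. Put $\lambda_k=\sr_k/(nw_k)$. Step $k$ multiplies $w_k/e_k$ by at most $1-\lambda_k$. Hence
\begin{equation}\label{eq:small}
\sum_k\lambda_k\le-\log(1-\kappa)\le2\kappa .
\end{equation}
Let $v_k=1/w_k$ and $\delta_k=\sg_k/n+\lambda_k\in[0,\frac34]$. Then $v_{k+1}-v_k=v_k\delta_k/(1-\delta_k)\ge0$. Whenever $v_k\le1$, parts (b) and (c) of Lemma~\ref{lem:layer} give
\begin{equation}\label{eq:speed}
\frac2n-\lambda_k\le v_{k+1}-v_k\le\frac{4C_1}n+8\lambda_k .
\end{equation}
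By \eqref{eq:small} and the left inequality, $v_k>1$ for some $k\le n$. Since $v_0\le\frac13$, the sequence crosses the interval $[\frac1{2+\alpha},\frac1{2-\alpha}]$, whose length is at least $\alpha/2$.

Let $n'$ be the number of indices at which $v_k$ lies in this interval. The crossing takes $n'+1$ steps, each starting from a value at most $1$. The right inequality of \eqref{eq:speed} gives
\[
\frac\alpha2\le\frac{4C_1(n'+1)}n+16\kappa\le\frac{4C_1n'}n+\frac\alpha4 .
\]
Thus $n'\ge\alpha n/(16C_1)$. At each of these indices, Lemma~\ref{lem:layer}(a) gives $\lambda_k\ge\alpha/(3n)$. So $\sum_k\lambda_k\ge\alpha^2/(48C_1)>2\kappa$, which contradicts \eqref{eq:small}.

\medskip
(b) Let $Y_k=(2ye_k-\ell_k)/a$, so $Y_0\ge1$. The inequality $\ell_k\le ye_k$ persists through the phase, and it implies $|w_k|\le Y_k$. We have
\[
Y_{k+1}=(1-\sg_k/n)\,Y_k+\sr_k/n .
\]
If $Y_k>1$, then $Y_{k+1}\ge\frac12$. If $Y_k\le1$, then Lemma~\ref{lem:layer}(c) gives $\sg_k\le\sr_k+C_1$, and hence $Y_{k+1}\ge(1-C_1/n)Y_k$. By induction,
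\[
Y_n\ge\tfrac12(1-C_1/n)^n\ge\tfrac12\exp(-2C_1)\ge12q .\tag*{\qed}
\]

\subsubsection{Proof of Lemma \ref{lem:tower}}
Let $y_j=(1-\kappa)^{j-1}L_{b-1}$ and $a_{J+1}=\eta$. We show by induction that after $j-1$ phases,
\begin{equation}\label{eq:inv}
\ell\le y_je\qquad\text{and}\qquad 2y_je-\ell\ge6a_j .
\end{equation}
For $j=1$ this holds because $e=1$ and $\ell=L_{b-1}\ge\frac1{12}$.

Assume \eqref{eq:inv}, and let $(\ell',e')$ be the values after phase $j$. If $\ell\ge3a_j$, Lemma~\ref{lem:phase}(a) gives $\ell'\le y_{j+1}e'$. If $\ell<3a_j$, then $2y_je\ge\ell+6a_j\ge3\ell$. In that case $\ell'/e'\le\ell/e\le\frac23y_j\le y_{j+1}$ as well.

Using this inequality and then Lemma~\ref{lem:phase}(b),
\[
2y_{j+1}e'-\ell'=(1-2\kappa)(2y_je'-\ell')+2\kappa(y_je'-\ell')\ge\tfrac12\cdot12qa_j=6a_{j+1}.
\]
This completes the induction. At $j=J+1$ we have $2y_{J+1}\le L_{b-1}/K$, so the second part of \eqref{eq:inv} gives the lemma. \qed

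\section{Upper Bound Proofs}
Every gap is at most $2B$. The failure event of Lemma~\ref{lem:regr} therefore adds at most $2B$ to the expected regret. Below we consider episodes and epochs whose estimates satisfy the bound of that lemma. This condition is determined before the episode or epoch begins.

\subsection{Proof of Theorem \ref{thm:stat}: General-Sum Optimism}
The Bellman target $r_h+P_hV^+_{h+1}$ lies in the clipping interval. Hence $\mathcal E_h=Q_h^+-r_h-P_hV^+_{h+1}$ lies in $[0,2b_h]$. Let $\Xi=\sum_h\mathcal E_h(s_h,i_h,j_h)\ge0$ along a trajectory of the played pair. Iterating Lemma~\ref{lem:exp} with Jensen's inequality gives
\[
V_1^{\star,\nu}(\rho)-V_1^+(\rho)\le\beta\log\E\,e^{-\Xi/\beta}\le-\E\,\Xi+\frac{\E\,\Xi^2}{2\beta}.
\]
Telescoping gives $V_1^+(\rho)-V_1^{\mu,\nu}(\rho)=\E\,\Xi$. Add these two relations and argue in the same way for the min player. By Cauchy--Schwarz,
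\[
\Gap(\mu,\nu)\le\frac{4H}\beta\,\E\sum_hb_h^2\le\frac{8H\zeta^2}\beta\,\E\sum_h\|\phi\|^2_{\Sigma_h^{-1}} .
\]
By Lemma~\ref{lem:aps}, the expected sum over episodes is at most $16\beta^{-1}H^2\zeta^2d\log(1+T)$. Substituting $\zeta$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:eff}: Threshold Exploration}
Fix an epoch. The error $\mathcal E_h=\hat Q_h-r_h-P_h\hat V_{h+1}$ satisfies $|\mathcal E_h|\le b_h$, and
\begin{equation}\label{eq:W}
\min\{1,\ b_h+P_hU_{h+1}\}\le W_h\le3b_h+P_hU_{h+1}.
\end{equation}
For $\tau\le1/H$, let $I(\tau)=\E^{\pi^\tau}\sum_hb_h^2$. Let $\mathrm{hit}(\tau)$ be the probability that $\pi^\tau$ enters some $\mathcal Z_h^\tau$ with $h\le H$. This probability is the same under every pair with a larger threshold, since the pairs agree until that entry. We take $\mathcal Z^\tau_{H+1}$ to be empty.

\medskip\noindent\textbf{Step 1: Entering $\mathcal Z^\tau$ yields information.} Let $Y_h=(U_h-(H-h)\tau)\one_{\mathcal Z_h^\tau}$ and $Y_{H+1}=0$. Then $Y_h\ge\tau$ on $\mathcal Z_h^\tau$, and $U_{h+1}-(H-h)\tau\le Y_{h+1}$ everywhere. By \eqref{eq:W}, the actions of $\pi^\tau$ satisfy $Y_h\le3b_h+P_hY_{h+1}$. Unrolling this from the first entry and applying Cauchy--Schwarz gives $\tau\,\mathrm{hit}(\tau)\le3\sqrt{\mathrm{hit}(\tau)\,H\,I(\tau)}$. Thus
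\begin{equation}\label{eq:hit}
\mathrm{hit}(\tau)\le9H\,I(\tau)/\tau^2 .
\end{equation}

\noindent\textbf{Step 2: The gap of $\pi^\tau$.} Write $\pi^\tau=(\mu,\nu)$ and $\mathcal D_h=V_h^{\star,\nu}-\hat V_h$, so $|\mathcal D_h|\le2B$. We first show by backward induction that $|\mathcal D_h|\le2BU_h/\tau$. On $\mathcal Z_h^\tau$ this is immediate. Off $\mathcal Z_h^\tau$ we have $U_h<1$. Then \eqref{eq:W} and the induction hypothesis give, for all actions,
\begin{equation}\label{eq:cold}
|\mathcal E_h|+P_h|\mathcal D_{h+1}|\le\frac{2B}\tau(b_h+P_hU_{h+1})\le\frac{2BU_h}\tau .
\end{equation}
Lemma~\ref{lem:exp} applies at such states and completes the induction.

Let $\mathcal Z'_h=\mathcal Z_h^{\tau/\Gamma}\supseteq\mathcal Z_h^\tau$. Let $\sigma$ be the first step in $\mathcal Z'$, with $\sigma=H+1$ if there is none. Define
\[
\widetilde{\mathcal E}_h=\mathcal E_h-P_h(\mathcal D_{h+1}\one_{\mathcal Z'_{h+1}}),\qquad \Xi=\sum_{h<\sigma}\widetilde{\mathcal E}_h(s_h,i_h,j_h).
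\]
Off $\mathcal Z'_h$, inequality \eqref{eq:cold} gives $|\widetilde{\mathcal E}_h|\le2BH/\Gamma=\beta/H$. Hence $|\Xi|\le\beta$. Iterate Lemma~\ref{lem:exp} with Jensen's inequality up to step $\sigma$, for the function equal to $\mathcal D_h$ off $\mathcal Z'_h$ and to zero on it. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\mathcal D_1(\rho)\le2B\,\mathbb P(\sigma=1)-\E\,\Xi+\E\,\Xi^2/\beta .
\]
Let $f_h=P_h\one_{\mathcal Z'_{h+1}}$. We have $|\widetilde{\mathcal E}_h-\mathcal E_h|\le2Bf_h$ and $\mathbb P(\sigma=1)+\E\sum_{h<\sigma}f_h=\mathrm{hit}(\tau/\Gamma)$. Therefore
\[
\mathcal D_1(\rho)\le-\E\sum_{h<\sigma}\mathcal E_h+2B\,\mathrm{hit}(\tau/\Gamma)+\frac H\beta\big(2I(\tau)+8B^2\,\mathrm{hit}(\tau/\Gamma)\big).
\]
The quantity $\hat V_1(\rho)-V_1^{\mu,\star}(\rho)$ obeys the same bound with the first term negated. Adding the two bounds cancels that term:
\begin{equation}\label{eq:gap}
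\Gap(\pi^\tau)\le\frac H\beta\big(4I(\tau)+20B^2\,\mathrm{hit}(\tau/\Gamma)\big).
\end{equation}

\noindent\textbf{Step 3: Finishing up.} Let $N_k$ be the number of episodes played with threshold $\tau_k$ in the epoch. Then $N_0\le1$ and $N_k\le n_\star N_{k-1}$. The sum of $\|\phi\|^2_{\Sigma_h^{-1}}$ over the epoch is at most $1+H$. Whether an episode is played is decided before it starts, so
\[
\sum_k\E[N_k]\,I(\tau_k)\le4\zeta^2H .
\]
For $k\ge1$, apply \eqref{eq:gap} at $\tau_k$ and \eqref{eq:hit} at $\tau_{k-1}=\tau_k/\Gamma$. The expected regret of the epoch is then at most
\[
2B+\frac{4\zeta^2H^2}\beta\big(4+180\,B^2H^3\,\Gamma^{2k_\star}n_\star\big).
\]
We have $\det(\Sigma+\sum\phi\phi^\top)\ge\det(\Sigma)\,(1+\sum\|\phi\|^2_{\Sigma^{-1}})$. Each completed epoch therefore at least doubles $\prod_h\det\Sigma_h$, and there are at most $1+dH\log_2(1+T)$ epochs. Finally,
\[
\Gamma^{2k_\star}n_\star\le2\Gamma^2\exp\big(3\sqrt{\log T\,\log\Gamma}\big),
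\]
which proves the theorem. \qed

\end{document}
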